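# On Ensembling vs Merging with Data-Driven Clusters: A Uniform Law for Least Squares and Its Two Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Ramchandran and Mukherjee showed that, for two known Gaussian clusters, the variance of merged least squares is asymptotically $(1-2\gamma)/(1-\gamma)$ times that of the optimally weighted ensemble, where $\gamma=\lim p/n$. They left open the case of clusters learned from the covariates. We settle this case with a limit theorem that holds simultaneously for all partitions of the sample. Observations may have different covariance matrices and means of any length. Their standardized coordinates need only a finite variance and a bounded density, and the number of clusters may diverge. No clustering rule can beat the efficiency predicted for a fixed partition when $\log n=o(p)$, and every rule attains that efficiency when $n=p^{1+o(1)}$. Both conditions are necessary, already for standard Gaussian covariates.

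## 1 Introduction

A common way to handle heterogeneous covariates is to cluster the training data, fit a learner on each cluster, and average the predictions. In practice the clusters come from an algorithm such as $k$-means, run on the same covariates that are later used for fitting [3]. The observations within a cluster are then dependent, and they no longer follow any of the population distributions. Standard random matrix results do not apply to them.

Existing comparisons of this strategy with a single least squares fit therefore fix the partition in advance. Ramchandran and Mukherjee [1, Theorem 1] obtained the variance ratio $(1-2\gamma)/(1-\gamma)$ for two spherical Gaussian clusters with bounded means. In distributed regression, Dobriban and Sheng [4] had found the ratio $(n-Kp)/(n-p)$ for a fixed number $K$ of centered blocks with more than eight moments, and they also treated proportional covariances. Yang et al. [5] found the merged variance for two different covariances under more than four moments. The recent paper [2] treats ridge and ridgeless learners for a fixed number of subgaussian clusters with a common covariance and bounded means. Both [1] and [2] name estimated clusters as an open problem.

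In this paper we solve that problem for least squares. Rather than analyze a particular algorithm, we control all partitions at once (Theorem 1). We then determine how far this uniformity extends (Theorem 2), and find two thresholds. An unfavorable partition can destroy the ensemble as soon as $n\ge p^{1+\varepsilon}$. A favorable partition can help only when $n$ is exponential in $p$.

Several ingredients come from earlier work.

- For a fixed partition, equation (2) below is the unregularized form of a known equation [6]. Our treatment of it follows the leave-one-out method of [7] and the monotonicity idea of [14].
- The strong concentration of spectral statistics goes back to [11].
- Manikantan and Bhattacharjee [8] showed that sequential selection from fresh Gaussian pools preserves the Marchenko–Pastur law for subexponential pools, and can alter it for exponential pools. This is the closest analogue of our exponential threshold. Our rules instead see the whole sample at once, and we must also control unregularized inverses.
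- Smallest singular values over all row submatrices are studied in the proportional regime in [9, 10]. Our bound on all the small eigenvalues uses random rounding [12] and a theorem of Rudelson and Vershynin [13].
- The counterexamples use Frieze's combination of a second moment bound with concentration [15], Marton's transportation argument [16], and Wyner's soft covering [17].

Following [1], we call the fit on all the data the *Merged* learner, and the weighted average of the single-cluster fits the *Ensemble*. Section 2 gives the model and results, and Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Main results

Section 2.1 sets up the comparison. Section 2.2 states the uniform law, and Section 2.3 shows that its growth conditions are sharp.

### 2.1 Mathematical Formalization

Let $Y_i=x_i^T\beta+\varepsilon_i$ for $i\in[n]$. The errors are i.i.d., centered, of variance $\sigma^2>0$, and independent of the covariates. The training covariates and the test point are

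$$x_i=\mu_i+A_iz_i\in\mathbb R^p,\qquad \Sigma_i=A_iA_i^T,\qquad i\in[n]\cup\{\star\},$$

with deterministic vectors $\mu_i$ and $p\times p$ matrices $A_i$. For a mixture model, one conditions on the latent labels. We let $p\to\infty$ with $\limsup p/n<1$, and make three assumptions.

- **(A1)** The coordinates of all the $z_i$ are i.i.d. copies of a fixed variable $\xi$ with mean $0$, variance $1$ and a bounded density.
- **(A2)** There are a constant $\kappa$ and a positive definite matrix $\Sigma$, which may depend on $p$, such that $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$ for all $i\in[n]\cup\{\star\}$.
- **(A3)** The means $\mu_1,\dots,\mu_n$ span a space of dimension $r=o(p)$. The test mean satisfies $\mu_\star^T\Sigma^{-1}\mu_\star=O(p^{1-c_0})$ for some $c_0>0$.

For $S\subseteq[n]$, put

$$G_S=\sum_{i\in S}x_ix_i^T,\qquad H_S=\min\{v^TG_Sv:\ x_\star^Tv=1\}.$$

The following statements hold almost surely. If $|S|\ge p$, then $H_S=1/(x_\star^TG_S^{-1}x_\star)$, and least squares on $S$ predicts $x_\star^T\beta$ without bias and with conditional variance $\sigma^2/H_S$. If $|S|<p$, then $H_S=0$, and the cell $S$ receives weight zero.

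Inverse variance weights are optimal [1, Lemma 1]. The efficiency of the Ensemble built on a partition $\pi$ is therefore

$$R_\pi=\frac{\operatorname{Var}[\hat Y_M(x_\star)\mid x_1,\dots,x_n,x_\star]}{\operatorname{Var}[\hat Y_{w,\mathrm{opt}}(x_\star)\mid x_1,\dots,x_n,x_\star]}=\frac{\sum_{S\in\pi}H_S}{H_{[n]}}\in[0,1].\tag{1}$$

The last expression defines $R_\pi=0$ when all cells have fewer than $p$ points.

A *clustering rule* is a partition $\hat\pi$ computed from $x_1,\dots,x_n$, possibly with independent randomization. Given the covariates and the randomization, the cell fits remain unbiased and uncorrelated. Thus (1) applies to $\hat\pi$.

We write $\mathcal P_K$ for the set of partitions with at most $K$ cells of size at least $p$. For $K=\lfloor n/p\rfloor$ this is the set of **all** partitions. The symbol $\mathbb E_\star$ denotes expectation over $x_\star$ alone.

### 2.2 Linear Least Squares on Data-Driven Clusters

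For $|S|>p$, consider the equation

$$M_S=\sum_{i\in S}\frac{\Sigma_i}{1+\operatorname{tr}(\Sigma_iM_S^{-1})}.\tag{2}$$

Set $J_S=1/\operatorname{tr}(\Sigma_\star M_S^{-1})$ when $|S|>p$, and $J_S=0$ otherwise. Define

$$\rho_\pi=\frac{\sum_{S\in\pi}J_S}{J_{[n]}},\qquad n_\pi=\sum_{S\in\pi}(|S|-p)_+ .$$

**Lemma 1.** *Equation (2) has a unique positive definite solution. For every partition,*

$$\rho_\pi\le\frac{\kappa n_\pi}{\kappa n_\pi+(n-p-n_\pi)}\le1 .$$

*If the training covariances are all equal, then $\rho_\pi=n_\pi/(n-p)$.*

Our main result says that the deterministic quantity $\rho_\pi$ describes every partition simultaneously.

**Theorem 1.** *Assume (A1)–(A3), and let $K=K_p\ge1$.*

*(i) If $\log K=o(p)$, then*

$$\max_{\pi\in\mathcal P_K}\mathbb E_\star(R_\pi-\rho_\pi)_+\to0\quad\text{in probability.}$$

*(ii) If $\log K=o(\log p)$, then*

$$\max_{\pi\in\mathcal P_K}\mathbb E_\star|R_\pi-\rho_\pi|\to0\quad\text{in probability.}$$

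*In particular, the maximum may be taken over all partitions in (i) when $\log n=o(p)$, and in (ii) when $n=p^{1+o(1)}$.*

To compare this with [1], suppose that $p/n\to\gamma$. Take any clustering rule that returns a fixed number $K$ of clusters, each with at least $p$ points. If the training covariances are equal, then

$$R_{\hat\pi}\to\frac{1-K\gamma}{1-\gamma}\quad\text{in probability.}$$

Theorem 1 of [1] is the case of Gaussian data, bounded means and a known partition with $K=2$. The same limit now holds for $k$-means, for spectral clustering, and for the partitions found by exhaustive search to maximize or minimize $\mathbb E_\star R_\pi$. The rule need not recover the true clusters, and there need not be any true clusters.

If the covariances differ, then $\rho_{\hat\pi}$ depends on the rule only through the number of points it sends from each population to each cell. Lemma 1 gives

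$$R_{\hat\pi}\le\frac{\kappa(1-K\gamma)}{\kappa(1-K\gamma)+(K-1)\gamma}+o_{\mathbb P}(1).$$

For $K\ge2$ and $\gamma>0$, the Merged learner therefore wins by a margin that no clustering rule can remove.

Some anti-concentration assumption is needed in (ii). Let $x_i$ and $x_\star$ have independent random sign coordinates, with $\gamma<1/2$. Take the cell $S=\{i:x_{i1}=x_{i2}\}$ and make all other points singletons. Then $\rho_\pi\to(1/2-\gamma)/(1-\gamma)$, but $R_\pi=0$ whenever $x_{\star1}\ne x_{\star2}$.

### 2.3 The Two Thresholds

Now let all covariates be $N(0,I)$. For a fixed cell with $|S|\ge p$, the variable $\|x_\star\|^2H_S$ is $\chi^2_{|S|-p+1}$. Hence $R_\pi-\rho_\pi\to0$ for every deterministic sequence of partitions, however fast $n$ grows. Data-driven partitions behave differently.

**Theorem 2.** *Let $x_1,\dots,x_n,x_\star$ be i.i.d. $N(0,I)$. For every $\varepsilon>0$ there is $c>0$ such that the following hold.*

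*(i) If $n\ge e^{\varepsilon p}$, then some clustering rule satisfies $\mathbb P(R_{\hat\pi}\ge\rho_{\hat\pi}+c)\to1$.*

*(ii) If $n\ge p^{1+\varepsilon}$, then some clustering rule satisfies $\mathbb P(\rho_{\hat\pi}\ge c)\to1$, while $R_{\hat\pi}\to0$ in probability.*

Applying this along subsequences and combining it with Theorem 1, we obtain two equivalences in the Gaussian model. With maxima over all partitions,

$$\max_\pi\mathbb E_\star(R_\pi-\rho_\pi)_+\overset{\mathbb P}{\to}0\iff\log n=o(p),$$

$$\max_\pi\mathbb E_\star|R_\pi-\rho_\pi|\overset{\mathbb P}{\to}0\iff n=p^{1+o(1)}.$$

The thresholds differ because one very small eigenvalue is enough to ruin a cell, whereas improving a cell requires moving a positive fraction of its eigenvalues.

## 3 Discussion

In the proportional regime, learning the clusters from the covariates has no first-order effect on least squares ensembles beyond determining the size and composition of the cells. The upper bound on efficiency remains valid for all subexponential sample sizes.

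The results have limits. We give no convergence rate, whereas [5] gives one for two fixed samples. The partition may not depend on the outcomes or on the realized test point. The rules in Theorem 2 are built for the purpose, and we do not claim that common algorithms behave like them. Stacking weights and random forests, which are also discussed in [1], are not treated here.

## A Appendix

Multiplying all covariates by $\Sigma^{-1/2}$ changes neither $H_S$ nor $J_S$. We therefore assume throughout that $I\preceq\Sigma_i\preceq\kappa I$. For a set $S$ we write $m=|S|$ and $g=1-p/m$. Matrix norms are operator norms unless marked $F$.

### A.1 Proof of Lemma 1

Let $\Psi_S(N)=\sum_{i\in S}\Sigma_i/(1+\operatorname{tr}\Sigma_iN^{-1})$. This map is increasing in the positive semidefinite order.

*Existence.* For a probability vector $w$ on $S$, put $N_w=\sum_iw_i\Sigma_i$ and $t_i=\operatorname{tr}\Sigma_iN_w^{-1}$. Since $m>p$, there is a unique $c>0$ with $\sum_it_i/(c+t_i)=p$, and it is continuous in $w$. The map

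$$w\mapsto\Big(\frac{c}{(m-p)(c+t_i)}\Big)_{i\in S}$$

sends the simplex to itself, so it has a fixed point by Brouwer's theorem. At that point $p=\sum_iw_it_i=cp/(m-p)$. Thus $c=m-p$, and $(m-p)N_w$ solves (2).

*Comparison.* Let $M$ be any positive definite solution, and put $\delta_i=\operatorname{tr}\Sigma_iM^{-1}$ and $c_i^S=1/(1+\delta_i)$. Multiplying (2) by $M^{-1}$ and taking traces gives

$$\sum_{i\in S}c_i^S=m-p,\qquad (m-p)I\preceq M\preceq\kappa(m-p)I.\tag{3}$$

Hence $\delta_i\le D:=\kappa p/(m-p)$, and $1+D\le\kappa/g$. For $t\ge1$,

$$\Psi_S(tM)=t\sum_ic_i^S\,\frac{1+\delta_i}{t+\delta_i}\,\Sigma_i\preceq t\,\frac{1+D}{t+D}\,M,$$

and the reverse inequality holds for $0<t\le1$. We claim that, for $N\succ0$ and $0\le\epsilon<1$,

$$\begin{aligned}N\preceq(1+\epsilon)\Psi_S(N)&\implies N\preceq(1+\kappa\epsilon/g)M,\\ N\succeq(1-\epsilon)\Psi_S(N)&\implies N\succeq(1-\kappa\epsilon/g)M.\end{aligned}\tag{4}$$

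For the first line, let $t$ be minimal with $N\preceq tM$. If $t>1$, monotonicity of $\Psi_S$ and minimality of $t$ give $(1+\epsilon)(1+D)\ge t+D$. That is, $t\le1+\epsilon(1+D)$. The second line follows in the same way, with $t$ maximal such that $N\succeq tM$. Taking $\epsilon=0$ proves uniqueness.

*The bound on $\rho_\pi$.* We may assume $n_\pi>0$. Since $M_S\preceq\Psi_{[n]}(M_S)$, (4) gives $M_S\preceq M_{[n]}$, and so $c_i^S\le c_i^{[n]}$.

Let $\bar M$ be the sum of $M_S$ over the cells with $|S|>p$. Then $M_{[n]}-\bar M$ is a nonnegative combination of the $\Sigma_i$ with total weight $n-p-n_\pi$. Also $\bar M\preceq\kappa n_\pi I$. Therefore

$$M_{[n]}\succeq\Big(1+\frac{n-p-n_\pi}{\kappa n_\pi}\Big)\bar M.$$

The functional

$$M\mapsto\frac1{\operatorname{tr}(\Sigma_\star M^{-1})}=\min\{\operatorname{tr}V^TMV:\ \operatorname{tr}\Sigma_\star^{1/2}V=1\}$$

is increasing, homogeneous and superadditive, and the bound follows. If all training covariances equal $\Sigma_1$, then $M_S=(m-p)\Sigma_1$, which gives the last claim. ∎

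### A.2 Lemmas for Theorem 1

We first record that

$$\omega_p:=\sup_{\|C\|\le1}p^{-1}\,\mathbb E|z_1^TCz_1-\operatorname{tr}C|\to0.\tag{5}$$

To see this, write $\xi=\xi'+\xi''$ with $\xi'$ bounded and centered and $\mathbb E\xi''^2\le\epsilon^2\le1$. Replacing $z_1$ by the corresponding $z_1'$ changes the form by at most $3\epsilon p$ in $L^1$. The new form has mean within $3\epsilon p$ of $\operatorname{tr}C$, and variance $O_\epsilon(p)$. This proves (5).

By (A3), it follows that

$$\sup_{\|C\|\le1}p^{-1}\,\mathbb E_\star|x_\star^TCx_\star-\operatorname{tr}\Sigma_\star C|\to0.\tag{6}$$

The next lemma lets us take very large maxima with only two moments.

**Lemma 2.** *For each $\epsilon>0$ there is $L_\epsilon$, depending only on $\epsilon$ and $\xi$, with the following property. If $Z\in\mathbb R^d$ has i.i.d. coordinates distributed as $\xi$, and $F_1,\dots,F_N$ are $1$-Lipschitz, then*

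$$\mathbb E\max_j|F_j(Z)-\mathbb EF_j(Z)|\le2\epsilon\sqrt d+L_\epsilon\sqrt{2\log(2N)}.$$

*Proof.* Represent $\xi$ as $\phi_0(\zeta)$ with $\zeta\sim N(0,1)$. Choose a Lipschitz function $\phi$, with constant $L_\epsilon$, such that $\mathbb E(\phi(\zeta)-\phi_0(\zeta))^2\le\epsilon^2$. Using $\phi$ in each coordinate gives a vector $\tilde Z$ with $\mathbb E\|Z-\tilde Z\|\le\epsilon\sqrt d$.

Replacing $Z$ by $\tilde Z$ changes the left side by at most $2\epsilon\sqrt d$. Each $F_j(\tilde Z)$ is an $L_\epsilon$-Lipschitz function of a standard Gaussian vector, so it is subgaussian with variance factor $L_\epsilon^2$ [18]. The subgaussian maximal inequality completes the proof. ∎

We normalize the precisions by

$$a_S=pH_S/m,\qquad b_S=pJ_S/m.$$

Both vanish when $m<p$. For $m\ge p$, (3) gives

$$g/\kappa\le b_S\le\kappa g.\tag{7}$$

Let $G_S^0$ be the Gram matrix of the centered vectors $A_iz_i$, $i\in S$. For fixed $\lambda\in(0,1)$, define

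$$f_S=\frac mp\operatorname{tr}\Sigma_\star(G_S^0+\lambda mI)^{-1},\qquad \bar f_S=\mathbb Ef_S.$$

Write $Q=(G_S^0+\lambda mI)^{-1}$, and let $X^0_S$ be the centered data matrix. The gradient of $f_S$ with respect to $X_S^0$ is $-(2m/p)X_S^0Q\Sigma_\star Q$. Moreover,

$$\|X_S^0Q\|\le\frac1{2\sqrt{\lambda m}},\qquad\|\Sigma_\star Q\|_F\le\frac{\kappa\sqrt p}{\lambda m}.$$

Consequently,

$$f_S\text{ is }(\kappa/\lambda)^{3/2}(mp)^{-1/2}\text{-Lipschitz in }(z_i)_{i\in S}.\tag{8}$$

Lemma 2 with $N=1$ now gives $\mathbb E|f_S-\bar f_S|\to0$, uniformly over $|S|\ge p$. The same holds with any $\Sigma_i$ in place of $\Sigma_\star$.

**Lemma 3.** *For fixed $\lambda\in(0,1)$, uniformly over $|S|\ge p$,*

$$\bar f_S\ge\frac1{1+\kappa}-o(1),\qquad|1/\bar f_S-b_S|\le3\kappa^2\lambda^{1/3}+o(1).$$

*Proof.* In this proof $x_i$ stands for $A_iz_i$. Let $Q_i$ be $Q$ with observation $i$ removed, and put

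$$q_i=x_i^TQ_ix_i,\qquad d_i=\mathbb E\operatorname{tr}\Sigma_iQ,\qquad N=\lambda mI+\sum_{i\in S}\frac{\Sigma_i}{1+d_i}.$$

Let $B$ be deterministic with $\|B\|\le\kappa$. The resolvent identity and the relation $Qx_i=Q_ix_i/(1+q_i)$ give

$$\frac mp\operatorname{tr}B(N^{-1}-Q)=\frac1m\sum_{i\in S}\Big(\frac{u_i}{1+q_i}-\frac{\bar u_i}{1+d_i}\Big),$$

where

$$u_i=\frac{m^2}p\,x_i^TN^{-1}BQ_ix_i,\qquad\bar u_i=\frac{m^2}p\operatorname{tr}\Sigma_iN^{-1}BQ.$$

Each summand is at most $|u_i-\bar u_i|+|\bar u_i|\,|q_i-d_i|$ in absolute value. The matrices $mN^{-1}$, $mQ$ and $mQ_i$ have norm at most $1/\lambda$, so $|\bar u_i|\le\kappa^2/\lambda^2$.

Since $Q-Q_i$ has rank at most one and $Q_i$ is independent of $x_i$, (5) gives $\mathbb E|u_i-\bar u_i|=o(1)$. The same facts and the observation following (8) give $\mathbb E|q_i-d_i|=o(1)$. Thus, uniformly in $S$ and $B$,

$$\frac mp\big(\mathbb E\operatorname{tr}BQ-\operatorname{tr}BN^{-1}\big)=o(1).\tag{9}$$

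Put $s=m^{-1}\sum_i(1+d_i)^{-1}\le1$, so that

$$m(\lambda+s)I\preceq N\preceq m(\lambda+\kappa s)I.$$

Taking $B=\Sigma_\star$ in (9) proves the first claim. It also shows that $1/\bar f_S=b'+o(1)$, where $b'=p/(m\operatorname{tr}\Sigma_\star N^{-1})$.

Taking $B=\Sigma_i$ gives $d_i=\operatorname{tr}\Sigma_iN^{-1}+o(1)$. Hence $N-\lambda mI$ lies between $(1\pm o(1))\Psi_S(N)$. Expanding $p=\operatorname{tr}NN^{-1}$ also gives

$$s=g+\lambda\operatorname{tr}N^{-1}+o(1),\qquad0\le\lambda\operatorname{tr}N^{-1}\le\frac\lambda{\lambda+s}.\tag{10}$$

Suppose first that $g\ge\lambda^{1/3}$. Then $s\ge g-o(1)$, and therefore

$$(1-o(1))\Psi_S(N)\preceq N\preceq(1+\lambda/g+o(1))\Psi_S(N).$$

By (4), $N$ lies between $(1-o(1))M_S$ and $(1+\kappa\lambda^{1/3}+o(1))M_S$. With (7), this gives $|b'-b_S|\le\kappa^2\lambda^{1/3}+o(1)$.

Suppose instead that $g<\lambda^{1/3}$. Then (10) gives $s\le\lambda^{1/3}+\lambda^{1/2}+o(1)$. Since $b'\le\lambda+\kappa s$ and $b_S\le\kappa g$, both numbers lie in $[0,3\kappa\lambda^{1/3}+o(1)]$. ∎

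The last lemma allows us to remove the regularization. Let $\nu_1(S)\le\dots\le\nu_p(S)$ be the eigenvalues of $G_S/m$. Call $S$ *light* if $\sum_{i\in S}\|z_i\|^2\le2mp$.

**Lemma 4.** *For every $\alpha>0$ there are $c,C>0$ such that, with probability tending to one, every light set with $m\ge(1+\alpha)p$ satisfies*

$$\nu_k(S)\ge c\,(m/n)^{C/k}\qquad\text{for all }1\le k\le p.$$

*Proof.* We use the following theorem [13, Theorem 1.1]. Suppose $Z$ has independent coordinates with densities bounded by $b$. Then its orthogonal projection onto a fixed $d$-dimensional subspace has density at most $(C_0b)^d$, where $C_0$ is absolute. In particular, the projection has norm at most $t\sqrt d$ with probability at most $(C_1bt)^d$.

Put $\theta=\alpha/(2+2\alpha)$, so that $p\le(1-2\theta)m$. Fix $S$, $k$ and $0<\eta\le\eta_0$, where $\eta_0$ is a small constant.

*Removing the means.* Let $P_S$ be the projection in $\mathbb R^m$ onto the orthogonal complement of the column space of $(\mu_i^T)_{i\in S}$. Its rank is $m'\ge m-r$. The matrix $B=P_SX_S^0$ is also the projection of the uncentered data matrix, so $B^TB\preceq G_S$. If $S$ is light, then $\|B\|_F^2\le2\kappa mp$.

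*Discretization.* Suppose that $S$ is light and $\nu_k(S)\le\eta^2$. Then some $V\in\mathbb R^{p\times k}$ with orthonormal columns satisfies $\|BV\|_F^2\le\eta^2mk$.

Round the entries of $V$ independently and without bias to neighboring multiples of $\eta/\sqrt p$. Every outcome $U$ satisfies $\|U-V\|_F\le\eta\sqrt k$. Averaging over the rounding,

$$\mathbb E_U\|BU\|_F^2\le\|BV\|_F^2+\frac{k\eta^2}{p}\|B\|_F^2\le3\kappa\eta^2mk.$$

Let $\mathcal N$ be the deterministic set of lattice matrices within Frobenius distance $\eta\sqrt k$ of some matrix with orthonormal columns. We have shown that some $U\in\mathcal N$ satisfies $\|BU\|_F^2\le3\kappa\eta^2mk$. The lattice cubes centered at points of $\mathcal N$ lie in a ball of radius $3\sqrt k$ in $\mathbb R^{pk}$. Comparing volumes gives $|\mathcal N|\le(13/\eta)^{pk}$.

*Small ball estimate.* Fix $U\in\mathcal N$. By Mirsky's inequality, its singular values satisfy $\sum_j(s_j-1)^2\le\eta^2k$. So $k'\ge(1-4\eta^2)k$ of them are at least $1/2$. If $O$ collects the corresponding left singular vectors, then $\|BU\|_F\ge\|BO\|_F/2$.

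The linear map $(z_i)_{i\in S}\mapsto BO$ has rank $m'k'$. Its nonzero singular values are at least one, because $A_iA_i^T\succeq I$. Thus $\|BO\|_F$ dominates the norm of a fixed $m'k'$-dimensional projection of $(z_i)_{i\in S}$. For small $\eta_0$ and large $p$, we have $m'k'\ge(1-\theta)mk\ge mk/2$. Hence

$$\mathbb P(\|BU\|_F^2\le3\kappa\eta^2mk)\le(C_2\eta)^{(1-\theta)mk}.$$

*Union bound.* Summing over $\mathcal N$ gives

$$\mathbb P(S\text{ is light and }\nu_k(S)\le\eta^2)\le(C_3\eta^\theta)^{mk},$$

where $C_3$ depends only on $\kappa$ and $\xi$. Choose $\eta_0$ small enough that $C_3\eta_0^\theta\le e^{-2}$, and set $\eta=\eta_0(m/n)^{1/(\theta k)}$. The bound becomes $e^{-2mk}(m/n)^m$.

There are at most $(en/m)^m$ sets of size $m$. The total failure probability is therefore at most $\sum_{m\ge p}\sum_{k\ge1}e^{-mk}\to0$. ∎

### A.3 Proof of Theorem 1

Fix any clustering rule $\hat\pi$ with values in $\mathcal P_K$. It suffices to show that $(R_{\hat\pi}-\rho_{\hat\pi})_+\to0$ in probability in case (i), and that $|R_{\hat\pi}-\rho_{\hat\pi}|\to0$ in probability in case (ii). Indeed, these variables are bounded by one, and the partition attaining the maximum in the theorem is itself a clustering rule.

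**Step 1: reduction to a typical cell.** Let $\mathcal D$ denote all the covariates, including $x_\star$, together with $\hat\pi$. Draw $\iota$ uniformly from $[n]$, independently of $\mathcal D$, and let $\hat S$ be the cell containing $\iota$. Then

$$R_{\hat\pi}=\frac{\mathbb E[a_{\hat S}\mid\mathcal D]}{a_{[n]}},\qquad\rho_{\hat\pi}=\frac{\mathbb E[b_{\hat S}\mid\mathcal D]}{b_{[n]}}.\tag{11}$$

We show that exceptional cells contribute little to these averages. Let $P$ project onto the orthogonal complement of the span of the training means. By (6), the event $\Omega=\{\|Px_\star\|^2\ge p/2\}$ has probability tending to one.

Put $u=Px_\star/\|Px_\star\|$ and $W_j=(u^TA_jz_j)^2$. Using $v=Px_\star/\|Px_\star\|^2$ in the definition of $H_S$, we find

$$a_{\hat S}\mathbf 1_\Omega\le\frac2{|\hat S|}\sum_{j\in\hat S}W_j=2\,\mathbb E[W_\iota\mid\mathcal D,\hat S].\tag{12}$$

The variables $W_j$ are uniformly integrable over $j$ and $p$. Indeed, $u$ is independent of $z_j$. The decomposition used for (5) splits $u^TA_jz_j$ into a term with fourth moment $O_\epsilon(1)$ and a term with second moment at most $\kappa\epsilon^2$.

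Mixtures and conditional expectations preserve uniform integrability. So $a_{\hat S}\mathbf 1_\Omega$ is uniformly integrable, for every rule and every $K$. Also $b_{\hat S}\le\kappa$, and $b_{[n]}$ is bounded away from zero by (7). It is therefore enough to prove

$$(a_{\hat S}-b_{\hat S})_+\overset{\mathbb P}\to0\quad\text{if }\log K=o(p),\tag{13}$$

$$(b_{\hat S}-a_{\hat S})_+\overset{\mathbb P}\to0\quad\text{if }\log K=o(\log p).\tag{14}$$

Applied to the partition with one cell, these statements also give $a_{[n]}-b_{[n]}\to0$ in probability. This handles the denominators in (11).

**Step 2: the regularized law for all partitions.** Fix $\lambda\in(0,1)$ and set

$$D_\pi=\sum_{S\in\pi,\ |S|\ge p}\frac{|S|}n\,|f_S-\bar f_S|.$$

We know from Section A.2 that $\max_\pi\mathbb ED_\pi\to0$. Distinct cells involve distinct observations. By (8) and Cauchy–Schwarz, $D_\pi$ is therefore $(\kappa/\lambda)^{3/2}(np)^{-1/2}$-Lipschitz in $(z_1,\dots,z_n)$.

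As $\pi$ ranges over $\mathcal P_K$, there are at most $(K+1)^n$ distinct functions $D_\pi$. Since $n\log(K+1)=o(np)$, Lemma 2 gives

$$\mathbb E\max_{\pi\in\mathcal P_K}D_\pi\to0.$$

In particular, $f_{\hat S}-\bar f_{\hat S}\to0$ in probability on the event $\{|\hat S|\ge p\}$. Here $\bar f_{\hat S}$ is the deterministic function $S\mapsto\bar f_S$ evaluated at $\hat S$.

Now put

$$h_S=\frac mp\,x_\star^T(G_S+\lambda mI)^{-1}x_\star.$$

The matrix $G_S-G_S^0$ has rank at most $2r$. Restoring the means therefore changes $f_S$ by at most $2\kappa r/(\lambda p)=o(1)$. Since $x_\star$ is independent of the training covariates and $\hat S$, (6) gives $h_{\hat S}-f_{\hat S}\to0$ in probability. By Lemma 3, on $\{|\hat S|\ge p\}$,

$$|1/h_{\hat S}-b_{\hat S}|\le3\kappa^2\lambda^{1/3}+o_{\mathbb P}(1),\qquad1/h_{\hat S}\le1+\kappa+o_{\mathbb P}(1).\tag{15}$$

We always have $a_S\le1/h_S$, and $a_S=b_S=0$ when $|S|<p$. Letting $\lambda\downarrow0$ proves (13).

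**Step 3: removing the regularization.** Assume $\log K=o(\log p)$, and put $K'=K\log p=p^{o(1)}$. Fix $\alpha>0$. Cells with $m<(1+\alpha)p$ have $b_S\le\kappa\alpha$, so we need only treat larger cells.

Two exceptional events can be discarded. Since at most $K$ cells have $p$ or more points,

$$\mathbb P(p\le|\hat S|<n/K')\le1/\log p.$$

By Markov's inequality and the law of large numbers,

$$\mathbb P(\hat S\text{ is not light})\le\mathbb E\Big|\frac1{|\hat S|}\sum_{j\in\hat S}\frac{\|z_j\|^2}p-1\Big|\le\mathbb E\Big|\frac{\|z_1\|^2}p-1\Big|\to0.$$

Now work on the event of Lemma 4, and let $S$ be light with $m\ge\max\{(1+\alpha)p,\,n/K'\}$. None of these conditions involves $x_\star$. With $k_0=\lceil\log K'\rceil$, we have

$$\nu_1(S)\ge cK'^{-C}=p^{-o(1)},\qquad\nu_k(S)\ge c':=ce^{-C}\quad\text{for }k\ge k_0.$$

The variable $1/a_S-h_S$ is nonnegative, and

$$\begin{aligned}\mathbb E_\star(1/a_S-h_S)&\le\frac\kappa p\sum_{k=1}^p\frac\lambda{\nu_k(\nu_k+\lambda)}+\frac{\|\mu_\star\|^2}{p\,\nu_1}\\&\le\frac{\kappa\lambda}{c'^2}+\frac{\kappa k_0+\|\mu_\star\|^2}{p^{1-o(1)}}=\frac{\kappa\lambda}{c'^2}+o(1).\end{aligned}$$

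The constant $c'$ does not depend on $\lambda$. Finally,

$$0\le1/h_S-a_S\le(1/a_S-h_S)/h_S^2.$$

Combine this with (15) and Markov's inequality, and let first $p\to\infty$ and then $\lambda\downarrow0$. We obtain

$$\mathbb P(b_{\hat S}-a_{\hat S}>2\kappa\alpha)\to0.$$

Since $\alpha$ is arbitrary, (14) follows. ∎

### A.4 Proof of Theorem 2

In both parts $n/p\to\infty$, so $a_{[n]}\to1$ in probability. By Lemma 1, $\rho_\pi=n_\pi/(n-p)$.

**(i) A partition that beats the formula.** We build each cell in two halves, choosing the second half to cancel the sampling error of the first.

*The rule.* Fix a small $y>0$, and put $k=\lceil p/y\rceil$ and $L=\lfloor n/(2k)\rfloor$. Divide the first $Lk$ points into $L$ seed groups of size $k$, with Gram matrices $G_1,\dots,G_L$. Define

$$\Gamma_\ell=\begin{cases}2I-G_\ell/k,&\text{if }\|G_\ell/k-I\|\le3\sqrt y,\\ I,&\text{otherwise.}\end{cases}$$

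With respect to the uniform probability on the sphere, the direction of an $N(0,\Gamma_\ell)$ vector has density

$$\psi_\ell(u)=(\det\Gamma_\ell)^{-1/2}(u^T\Gamma_\ell^{-1}u)^{-p/2}\le\Big(\frac{1+3\sqrt y}{1-3\sqrt y}\Big)^{p/2}\le e^{\varepsilon p/2}.$$

The last inequality holds if $y$ is small enough. Let $\bar\psi=L^{-1}\sum_\ell\psi_\ell$. Each remaining point $x$, with direction $u=x/\|x\|$, independently joins group $\ell$ with probability $\psi_\ell(u)/(L\bar\psi(u))$.

Every resulting cell has more than $p$ points, so

$$\rho_{\hat\pi}=\frac{n-Lp}{n-p}\to1-\frac y2.\tag{16}$$

*Comparison with an ideal model.* By rotational invariance, $\mathbb E\psi_\ell(u)=1$ for every $u$. The $\psi_\ell$ are independent, and $\mathbb E\psi_\ell(u)^2\le e^{\varepsilon p/2}$. Hence

$$\mathbb E\int|\bar\psi-1|\le\delta_p:=(e^{\varepsilon p/2}/L)^{1/2},\qquad k\delta_p\to0.$$

Given the seeds, the label and direction of a remaining point have joint density $\psi_\ell(u)/(L\bar\psi(u))$. In the *ideal model* we replace this density by $\psi_\ell(u)/L$. In both models the length of the point is an independent $\chi_p$ variable.

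The $L^1$ distance between the two densities is $\int|\bar\psi-1|$. We can therefore couple the models point by point so that the expected number of cells that differ is at most $2n\delta_p=o(L)$.

*An ideal cell.* We use two standard facts [19]. If $W$ is a $p\times p$ Wishart matrix with identity scale and $k'$ degrees of freedom, and $p/k'\to y<1$, then in probability

$$\|W/k'-I\|\to2\sqrt y+y,\qquad p^{-1}\|W/k'-I\|_F^2\to y.\tag{17}$$

Consider the first ideal cell $S$. With probability tending to one, $\Gamma_1=2I-G_1/k$. Also $\operatorname{tr}\Gamma_1/p\to1$ in probability.

The cell receives $k'\sim\mathrm{Bin}(n-Lk,1/L)$ further points, and $k'/k\to1$ in probability. They are independent $N(0,\Gamma_1)$ vectors, each rescaled to an independent $\chi_p$ length. Gaussian concentration and a union bound show that all the scaling factors are $1+o_{\mathbb P}(1)$, uniformly within the cell. Thus, in operator norm,

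$$\frac{G_S}{2k}=I+\Delta+o_{\mathbb P}(1),\qquad\Delta=\frac{\Gamma_1^{1/2}(W-k'I)\Gamma_1^{1/2}}{2k}.$$

Chebyshev's inequality gives $\operatorname{tr}\Delta/p\to0$ in probability. For small $y$, (17) gives

$$\|\Delta\|\le2\sqrt y+o_{\mathbb P}(1),\qquad p^{-1}\|\Delta\|_F^2\le(1+3\sqrt y)^2\,\frac y4+o_{\mathbb P}(1).$$

Use the identity $(1+t)^{-1}=1-t+t^2/(1+t)$, and decrease $y$ if necessary. We get

$$\frac{2k}p\operatorname{tr}G_S^{-1}\le1+\frac{(1+3\sqrt y)^2}{1-2\sqrt y}\cdot\frac y4+o_{\mathbb P}(1)\le1+0.3y+o_{\mathbb P}(1).$$

By (6), it follows that $pH_S\ge2k(1-y/3)$ with probability tending to one.

*Conclusion.* The ideal cells are exchangeable. By Markov's inequality and the coupling, all but $o_{\mathbb P}(L)$ actual cells satisfy the last inequality. Hence $R_{\hat\pi}\ge1-y/3-o_{\mathbb P}(1)$. Together with (16), this proves (i) with $c=y/7$.

**(ii) A partition that falls short of the formula.** We may assume $\varepsilon\le1/2$. Put

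$$\alpha=\varepsilon/4,\qquad m=\lceil(1+\alpha)p\rceil,\qquad\tau=1/p.$$

Call a set $S$ *flat* if $\lambda_{\min}(G_S)\le2/p$. Singletons are flat, and so are subsets of flat sets. For a sample of $N$ points, let $\Phi_N$ be the maximum of $\sum_S(|S|-p)_+$ over its partitions into flat sets. Let $\hat\pi$ attain $\Phi_n$.

*The efficiency vanishes.* If the typical cell $\hat S$ has at least $p$ points, let $v$ be a unit eigenvector for the smallest eigenvalue of $G_{\hat S}$. Then

$$a_{\hat S}\le H_{\hat S}\le\frac2{p\,(v^Tx_\star)^2},\qquad v^Tx_\star\sim N(0,1).$$

Otherwise $a_{\hat S}=0$. Thus $a_{\hat S}\to0$ in probability. By (11) and the uniform integrability proved from (12), $R_{\hat\pi}\to0$ in probability.

It remains to show that $\Phi_n$ is of order $n$.

*Planting one flat set.* Let $p^{1+\varepsilon/2}\le N\le p^{1+\varepsilon}$. Define a law $\mathbb P_1$ on $N$ points as follows. Draw a uniform unit vector $v$ and an independent uniform $m$-subset $S$ of $[N]$. Then draw independent standard Gaussian points, conditioning those in $S$ on $|v^Tx_i|\le\tau$.

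The set $S$ is flat, since $m\tau^2\le2/p$. The other points form a standard Gaussian sample. Therefore

$$\mathbb E_1\Phi_N\ge m-p+\mathbb E\Phi_{N-m}.\tag{18}$$

*The second moment.* Let $\mathcal L$ be the density of $\mathbb P_1$ with respect to the Gaussian law $\mathbb P$. Take an independent copy $(v',S')$ of $(v,S)$, and put $\Lambda=|S\cap S'|$ and $q=v^Tv'$. These two variables are independent, and

$$\mathbb E\mathcal L^2=\mathbb E\,\varphi(q)^\Lambda,\qquad\varphi(q)=\frac{\mathbb P(|\zeta|\le\tau,\ |\zeta'|\le\tau)}{\mathbb P(|\zeta|\le\tau)^2},$$

where $\zeta,\zeta'$ are standard normals with correlation $q$.

Their joint density is at most $1/(2\pi\sqrt{1-q^2})$. Also $\mathbb P(|\zeta|\le\tau)\ge2\tau e^{-\tau^2/2}/\sqrt{2\pi}$. Hence

$$\varphi(q)\le\min\Big\{\frac{e^{\tau^2}}{\sqrt{1-q^2}},\ 2p\Big\}.$$

The density of $q$ is at most $\sqrt p\,(1-q^2)^{(p-3)/2}$. It follows that

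$$\mathbb E\varphi(q)^j\le\begin{cases}6\sqrt p,&j\le p-3,\\6\sqrt p\,(2p)^{m-p+3},&p-3<j\le m.\end{cases}$$

Large overlaps are rare:

$$\mathbb P(\Lambda\ge p-3)\le2^m(m/N)^{p-3}\le2^m(2p^{-\varepsilon/2})^{p-3}.$$

Their contribution to $\mathbb E\mathcal L^2$ is at most $e^{O(p)}p^{(\alpha-\varepsilon/2)p}=o(1)$. So $\mathbb E\mathcal L^2\le7\sqrt p$ for large $p$. By Jensen's inequality,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P)\le\log(7\sqrt p).$$

*Removing the planting.* Changing one point changes $\Phi_N$ by at most one, because that point can be made a singleton. The bounded differences inequality [18] gives

$$\log\mathbb Ee^{t(\Phi_N-\mathbb E\Phi_N)}\le Nt^2/8.$$

By the variational formula for relative entropy, and since $N\le p^{3/2}$,

$$\mathbb E_1\Phi_N-\mathbb E\Phi_N\le\sqrt{N\,\mathrm{KL}(\mathbb P_1\|\mathbb P)/2}=o(p).$$

Combining this with (18), we obtain, uniformly over the stated range of $N$,

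$$\mathbb E\Phi_N\ge\mathbb E\Phi_{N-m}+\alpha p-o(p).$$

Iterating downward from $N_1=\lfloor p^{1+\varepsilon}\rfloor$ gives

$$\mathbb E\Phi_{N_1}\ge\Big(\frac\alpha{1+\alpha}-o(1)\Big)N_1.$$

Finally, split the full sample into blocks of size $N_1$. Since $\lfloor n/N_1\rfloor\ge n/(2N_1)$ and $\alpha\le1/8$, we get $\mathbb E\Phi_n\ge\alpha n/3$ for large $p$. By bounded differences again, $\Phi_n\ge\alpha n/4$ with probability tending to one. On that event,

$$\rho_{\hat\pi}=\frac{\Phi_n}{n-p}\ge\frac\alpha4,$$

which proves (ii). ∎
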